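\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hb}{\widehat{\beta}}

\title{Heavy Lasso at high noise levels: cube-root and fourth-root rates for the Student loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Heavy Lasso combines an $\ell_1$ penalty with the Student loss $\log(1+r^2/\nu)$. Its existing error bounds are of the same order as those of the Huber loss, but they leave the noise level $\sigma$ inside an unspecified constant. We determine how the error of its global minimizers depends on $\sigma$ under the best choice of penalty. We assume a standard Gaussian design with $p\ge n^2$, an $s$-sparse signal of norm at most $\sigma$, $s\log^{10}p\ll n$, and $\tau=\sqrt\nu/\sigma\in[1/p,1]$. With $\eta=s\log p/n$, the worst-case $\ell_1$ error is, up to constants,
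$$\sigma\sqrt s\,\min\big\{\sqrt{\eta/\tau},\ \eta^{1/4}\log^{3/4}(e+\sqrt\eta/\tau)\big\},$$
and the worst-case $\ell_2$ error is $\sigma\min\{\sqrt{\eta/\tau},\eta^{1/3}\}$ up to logarithmic factors. The upper bounds hold for Gaussian, Student and Cauchy noise. The lower bounds hold for Gaussian noise and $s$ above a constant, simultaneously for all penalties. Thus a fixed Student loss can be polynomially worse than a fixed Huber loss, however the penalty is selected. Its relative error nevertheless tends to zero over the whole range of $\tau$. For $\tau\le\sqrt\eta$ we also determine, up to logarithms, the trade-off between the two errors.
\end{abstract}

Keywords: robust regression; Lasso; Student loss; lower bounds; cube-root rate; non-asymptotic bounds

\section{Introduction}

Sparse linear regression with heavy-tailed errors is commonly treated by keeping the $\ell_1$ penalty of the Lasso \citep{tibshirani} and changing the loss. Most robust losses contain a scale, which separates ordinary residuals from large ones. Since the noise level is seldom known, it matters how much is lost when this scale is too small.

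For the Huber loss, very little is lost. Let the noise be Gaussian with standard deviation $\sigma\ge1$, and let the design be standard Gaussian. By a theorem of d'Orsi et al.\ \cite{dorsi}, the Huber Lasso with a fixed threshold, and a penalty that does not involve $\sigma$, has $\ell_2$ error $O(\sigma\sqrt{s\log p/n})$ when $n\gtrsim\sigma^2s\log p$. This is the minimax order in all parameters. Data-driven calibration of the Huber threshold is studied in \cite{loh21}.

For non-convex losses, the rate $\sqrt{s\log p/n}$ has been obtained for stationary points in a bounded region \citep{loh17,mei}, and the corresponding $\ell_1$ rate for global minimizers with bounded losses \citep{beyhum}. Mai \cite{mai} proposed the Heavy Lasso, based on the Student loss with $\nu$ degrees of freedom and unit scale. That paper states the rates $\sqrt{s\log p/n}$ and $s\sqrt{\log p/n}$ in the $\ell_2$ and $\ell_1$ norms, concludes that the method is comparable to the Huber Lasso, and tests it on Gaussian noise of large variance. All of these results are upper bounds whose constants depend on the noise law. They do not say whether a non-convex loss tolerates a wrong scale as the Huber loss does.

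In this work, we answer that question for the global minimizers of the Heavy Lasso, under Gaussian design and bounded signal-to-noise ratio (Assumption \ref{as}). Our lower bound, proved for Gaussian noise, shows that the bounds of \cite{mai} cannot be made linear in $\sigma$. For fixed $\nu$ and the best penalty, the error first grows like $\sigma^{3/2}$. Then the exponent of $s\log p/n$ itself changes, from $1/2$ to $1/3$ in the $\ell_2$ norm and to $1/4$ in the $\ell_1$ norm. Our upper bounds, which also cover Student and Cauchy noise, match up to constants in $\ell_1$ and up to logarithms in $\ell_2$. To our knowledge, neither the lower nor the upper bounds were known.

Several related ideas have appeared before. In the location model, the limit $\nu\to0$ of the Student estimator is the mode-myriad \citep{gonzalez}. Cube-root rates are classical for discontinuous criteria \citep{chernoff,kim}, and were extended to growing dimension for the maximum score estimator in \cite{mukherjee}. Slow rates for minimum contrast estimators over large classes go back to \cite{birge}. Bellec \cite{bellec} proved lower bounds for convex penalized least squares by treating small and large penalties separately. We follow the same division, but without convexity each half needs a different argument.

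Section \ref{sc_model} describes the model, explains where the exponents come from and states the results. Section \ref{sc_cons} draws the consequences for tuning and for the comparison with the Huber loss. Section \ref{sc_concl} concludes, and Appendix \ref{sc_proof} contains all proofs.

\section{Problem and Results}
\label{sc_model}

\subsection{Model and estimator}

We observe $y_i=x_i^\top\beta^*+\sigma\xi_i$ for $i=1,\dots,n$, where $x_i\in\R^p$ is the $i$-th row of $X$. The support $S$ of $\beta^*$ has size $s\ge1$. As in \cite{mai}, a Heavy Lasso estimator is any global minimizer
\begin{equation}
\label{eq_est}
\hb_\lambda\in\arg\min_{\beta\in\R^p}\Big\{\frac{\nu+1}{2n}\sum_{i=1}^n\log\Big(1+\frac{(y_i-x_i^\top\beta)^2}{\nu}\Big)+\lambda\|\beta\|_1\Big\},\qquad\lambda>0 .
\end{equation}
Statements about $\hb_\lambda$ apply to every global minimizer. The rates depend on two quantities,
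$$\eta=\frac{s\log p}{n}\qquad\text{and}\qquad\tau=\frac{\sqrt\nu}{\sigma}.$$

\subsection{Intuition on the two exponents}

This subsection is heuristic and ignores logarithms. In units of $\sigma$, the loss is $\frac12\log(\tau^2+r^2)$. Call the penalty in these units $\mu$. The population curvature is of order one, while the score has variance of order $1/\tau$. A penalty that dominates the score therefore gives the error $\sqrt{\eta/\tau}$.

A smaller penalty lets the estimator exploit the narrow well of the loss at zero. About $nu$ residuals are smaller than $u$, and together they have Euclidean norm $\sqrt{nu^3}$. Irrelevant covariates can cancel them at an $\ell_1$ cost of $\sqrt{nu^3}$, and this lowers the loss by about $u$. So the penalty $\mu=(nu)^{-1/2}$ leads to fitting the residuals up to size $u$, and
\begin{equation}
\label{eq_heur}
\ell_1\text{ error}\approx\frac{s}{\sqrt{nu}}+\sqrt{nu^3},\qquad \ell_2\text{ error}\approx\sqrt{\frac{s}{nu}}+u .
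\end{equation}
In each sum the first term is shrinkage and the second is overfitting. The best values are $u=\eta^{1/2}$ and $u=\eta^{1/3}$, respectively, provided they exceed $\tau$.

The delicate term is the last one in \eqref{eq_heur}. Overfitting lowers the objective by $u$, so comparing $\hb_\lambda$ with $\beta^*$ only gives an error $\sqrt u$. To obtain $u$, we show that nearly the same gain is available around every sparse centre, so that it cancels.

\subsection{Theoretical guarantees}

Below, $c$ and $C$ are positive constants that depend only on the law of $\xi_i$.

\begin{assume}
\label{as}
For a small enough constant $c_0>0$, depending only on the law of $\xi_i$:
\\
(B1): the entries of $X$ are independent $N(0,1)$ variables;
\\
(B2): the $\xi_i$ are i.i.d., independent of $X$, and follow either $N(0,1)$ or a fixed Student law (possibly Cauchy, and unrelated to $\nu$);
\\
(B3): $\|\beta^*\|_2\le\sigma$;
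\\
(B4): $p\ge n^2$, $n\ge2$, $s\log^{10}p\le c_0n$ and $1/p\le\tau\le1$.
\end{assume}

The design (B1) is one of those simulated in \cite{mai}. With high probability, it satisfies the restricted eigenvalue condition assumed there, and the bound $\|x_i\|_\infty\le K$ with $K=C\sqrt{\log p}$. Put
$$r_1=\min\Big\{\sqrt{\eta/\tau},\ \eta^{1/4}\log^{3/4}\big(e+\sqrt\eta/\tau\big)\Big\}.$$

\begin{theorem}[Lower bounds]
\label{th_low}
Let Assumption \ref{as} hold with Gaussian noise. Let $|\beta_j^*|=\sigma/\sqrt s$ for $j\in S$, where $s$ exceeds an absolute constant $s_0$. With probability at least $1-C/p$, simultaneously for all $\lambda>0$,
$$\|\hb_\lambda-\beta^*\|_1\ge c\,\sigma\sqrt s\,r_1,\qquad
\|\hb_\lambda-\beta^*\|_2\ge c\,\sigma\min\Big\{\sqrt{\eta/\tau},\ \frac{\eta^{1/3}}{(\log p)^{1/6}}\Big\}.$$
\end{theorem}

\begin{theorem}[Upper bounds]
\label{th_up}
Let Assumption \ref{as} hold. There are $\lambda_1$ and $\lambda_2$, depending only on $n,p,s,\sigma,\nu$ and the law of $\xi_i$, such that with probability at least $1-C/p$,
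$$\|\hb_{\lambda_1}-\beta^*\|_1\le C\sigma\sqrt s\,r_1,\qquad
\|\hb_{\lambda_2}-\beta^*\|_2\le C\sigma\min\Big\{\sqrt{\eta/\tau},\ \eta^{1/3}\log p\Big\}.$$
\end{theorem}

The $\ell_1$ bounds agree up to constants for every $\tau\in[1/p,1]$. The $\ell_2$ bounds agree up to constants when $\tau\ge(\eta\log p)^{1/3}$, and up to a factor $(\log p)^{7/6}$ otherwise. The bound $\sqrt{\eta/\tau}$ is useless once $\tau\le\eta$, but the relative error still tends to zero there. The next result explains why Theorem \ref{th_up} uses two penalties.

\begin{theorem}[Trade-off between the norms]
\label{th_trade}
In the setting of Theorem \ref{th_low}, let $\tau\le\sqrt\eta$ and fix $\alpha\in[1/4,1/3]$. With probability at least $1-C/p$, every $\lambda>0$ satisfies
$$\|\hb_\lambda-\beta^*\|_2\ge c\,\sigma\eta^{\alpha}\qquad\text{or}\qquad\|\hb_\lambda-\beta^*\|_1\ge c\,\sigma\sqrt s\,\eta^{1-3\alpha},$$
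while a suitable deterministic $\lambda$ satisfies
$$\|\hb_\lambda-\beta^*\|_2\le C\sigma\eta^{\alpha}\log p\qquad\text{and}\qquad\|\hb_\lambda-\beta^*\|_1\le C\sigma\sqrt s\,\eta^{1-3\alpha}\log p .$$
\end{theorem}

For instance, $\alpha=3/10$ shows that no single penalty attains both bounds of Theorem \ref{th_up} when $\tau\le\sqrt\eta$ and $\eta\log^{30}p\to0$.

\section{Consequences}
\label{sc_cons}

\subsection{Tuning $\lambda$ and $\nu$}

Theorem \ref{th_low} holds for all $\lambda$ on a single event. It therefore covers selection by BIC, AIC, cross-validation, or an oracle that knows $\beta^*$. It also covers the suggestion in \cite{mai} to multiply the loss by a constant in order to adapt to the scale of the data, since this only changes $\lambda$.

The remedy is to change $\nu$. In the setting of Theorem \ref{th_low}, as $n\to\infty$, the rates $\sigma\sqrt{s\log p/n}$ and $\sigma s\sqrt{\log p/n}$ are attainable if and only if $\nu/\sigma^2$ stays bounded away from zero.

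\subsection{Comparison with the Huber loss}

Table \ref{tb} summarizes the three regimes. For a concrete separation, take $\nu=1$ and $\sigma=\eta^{-1/3}$ in Theorem \ref{th_low}. The Huber Lasso of \cite{dorsi}, which uses no knowledge of $\sigma$, then has $\ell_2$ error $O(\sigma\sqrt\eta)$. The Heavy Lasso with the best penalty is worse by a factor of at least $c(\eta\log p)^{-1/6}$.

\begin{table}[!ht]
\centering
\caption{Errors of the best-tuned Heavy Lasso in the setting of Theorem \ref{th_low}, up to logarithms.}
\begin{tabular}{l|cc}
\hline\hline
Range of $\tau=\sqrt\nu/\sigma$ & $\|\hb-\beta^*\|_2/\|\beta^*\|_2$ & $\|\hb-\beta^*\|_1/\|\beta^*\|_1$\\
\hline
$\eta^{1/3}\le\tau\le1$ & $(\eta/\tau)^{1/2}$ & $(\eta/\tau)^{1/2}$\\
$\eta^{1/2}\le\tau\le\eta^{1/3}$ & $\eta^{1/3}$ & $(\eta/\tau)^{1/2}$\\
$1/p\le\tau\le\eta^{1/2}$ & $\eta^{1/3}$ & $\eta^{1/4}$\\
\hline\hline
\end{tabular}
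\label{tb}
\end{table}

\section{Conclusion}
\label{sc_concl}

Under Assumption \ref{as}, we have determined what the Heavy Lasso loses when the scale of its loss lies below the noise level. The loss can be polynomial and no choice of penalty removes it. It is also limited, since up to logarithms the rates are never worse than a cube root in $\ell_2$ and a fourth root in $\ell_1$.

Some questions remain. We have not identified the exact power of $\log p$ in the cube-root regime, and the lower bounds are proved for Gaussian noise only. The penalties in Theorem \ref{th_up} depend on $s$ and $\sigma$. Finally, the results concern the global minimizers \eqref{eq_est}. The data augmentation algorithm of \cite{mai} need not find one, and we do not know whether an efficient local method attains the cube-root rate with the same loss.

\appendix
\section{Proofs}
\label{sc_proof}

Let $\rho_u(r)=\frac12\log(u^2+r^2)$, and let $P_n$ denote the average over $i=1,\dots,n$. We measure all coefficients in units of $\sigma$, so that $\|\beta^*\|_2\le1$. The error $\hD=\hb_\lambda-\beta^*$ then minimizes
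$$F(\Delta)=\cL_\tau(\Delta)+\mu\|\beta^*+\Delta\|_1,\qquad\cL_u(\Delta)=P_n\rho_u(\xi-x^\top\Delta),\qquad\mu=\frac{\lambda\sigma}{\nu+1}.$$
For $\tau\le u\le1$, write
$$L=\log p,\qquad h=\sqrt{L/n},\qquad\Lambda_u=2+\log(u/\tau),\qquad\mu_u=\Lambda_uh/\sqrt u .$$
Then $\eta=sh^2\le c_0L^{-9}$, $\Lambda_u\le2L$, and $\mu_u$ is decreasing in $u$. The constant $c_0$ is chosen after all other constants, so $n$ and $L$ are as large as we wish. ``With high probability'' (w.h.p.) means with probability at least $1-C/p$. We use freely the event $\max_{ij}|x_{ij}|\le p$, which fails with probability less than $p^{-20}$.

Let $\cN=\{a\in p^{-6}\mathbb Z^p:\|a\|_1\le p\}$. There are at most $p^{9k}$ pairs $(T,a)$ with $|T|=k$ and $a\in\cN$ supported in $T$. Hence at most $p^{9k}$ vectors in $\cN$ have $\|a\|_0\le k$. To \emph{round} a vector is to round its entries towards zero to $p^{-6}\mathbb Z$. This moves it by at most $p^{-5}$ in $\ell_1$. Since $\rho_\tau$ is $p$-Lipschitz, it changes $\cL_\tau$ by at most $p^{-3}$. Let $K_J(b,v)$ be the set of $w$ supported in $J$ with $\|w\|_1\le b$ and $\|w\|_2\le v$.

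Besides the Chernoff, Bernstein and Gaussian concentration inequalities, we use three known results.
\begin{itemize}
\item[(F1)] \emph{Chevet's inequality} \cite[Section 8.7]{vershynin}, combined with Gaussian concentration. For a fixed matrix $D$ with $n$ columns and any $H>0$, with probability at least $1-e^{-H}$,
$$\sup_{w\in K_J(b,v)}\|DXw\|_2\le C\big\{v\|D\|_F+\|D\|_{\rm op}(b\sqrt L+v\sqrt H)\big\}.$$
\item[(F2)] \emph{The quotient property} of Gaussian matrices, due to Gluskin; see \cite{woj} and \cite[Chapter 11]{foucart}. As $p\ge n^2$, with probability at least $1-e^{-cn}$ every $z\in\R^n$ equals $Xw$ for some $w$ supported in $S^c$ with $\|w\|_1\le C\|z\|_2/\sqrt L$.
\item[(F3)] \emph{Talagrand's inequality} \cite[Theorem 1.4]{talagrand}. Let $Z=\sup_f\sum_if(\zeta_i)$, where the $\zeta_i$ are independent and $f$ ranges over a countable class of functions, not necessarily centred, with $|f|\le U$. If $\E\sup_f\sum_if(\zeta_i)^2\le V$, then $|Z-\E Z|\le C(\sqrt{VH}+UH)$ with probability at least $1-Ce^{-H}$.
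\end{itemize}

The theorems follow from three propositions. The auxiliary lemmas are proved last.

\begin{proposition}
\label{pr_low}
In the setting of Theorem \ref{th_low}, fix $u\in[\tau,1]$ with $u\Lambda_u\le2$ and $\mu_u\sqrt s\le1$. W.h.p., for every $\mu>0$, at least one of the following holds:
$$\text{(i)}\ \ \|\hD_S\|_1\ge cs\mu_u;\qquad\qquad\text{(ii)}\ \ \|\hD\|_1\ge cu^{3/2}/h\ \text{ and }\ \|\hD\|_2\ge cu/\sqrt L .$$
\end{proposition}

\begin{proposition}
\label{pr_one}
Let Assumption \ref{as} hold. Fix $u\in[\max(\tau,h^2),1]$ and $\mu\ge A_0\mu_u$, where $A_0$ is a large constant. W.h.p.,
$$\min(\|\hD\|_2^2,1)+\mu\|\hD\|_1\le C\{\mu^2s+u\log(u/\tau)\}.$$
\end{proposition}

\begin{proposition}
\label{pr_two}
Let Assumption \ref{as} hold. Fix $u$ with $\max(\tau,\sqrt{\eta L})\le u\le\eta^{1/3}$, and let $\mu=ALh/\sqrt u$, where $A$ is a large constant. W.h.p., $\|\hD\|_1\le Cu^{3/2}/h$ and $\|\hD\|_2\le CL\sqrt{\eta/u}$.
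\end{proposition}

\begin{proof}[\bf Proof of Theorems \ref{th_low}, \ref{th_up} and \ref{th_trade}]
Note that $\mu_u\sqrt s=\Lambda_u\sqrt{\eta/u}$ and $u^{3/2}/h=\sqrt{su^3/\eta}$. Alternative (i) implies $\|\hD\|_2\ge c\sqrt{\eta/u}$. Each choice of $u$ below meets the conditions of the proposition in which it is used, because $\eta\le c_0L^{-9}$, $\Lambda_u\le2L$ and $\Lambda_\tau=2$.

\medskip\noindent Step 1: The $\ell_1$ bounds.
\\
If $\tau\ge\sqrt\eta$, take $u=\tau$. Otherwise take $u=\sqrt{\eta\ell}$ with $\ell=\log(e+\sqrt\eta/\tau)$, so that $\Lambda_u\asymp\ell$. In both cases,
$$\mu_u\sqrt s\asymp r_1,\qquad u^{3/2}/h\ge c\sqrt s\,r_1,\qquad u\log(u/\tau)\le Cs\mu_u^2 .$$
Proposition \ref{pr_low} gives the lower bound. Proposition \ref{pr_one} with $\mu=A_0\mu_u$ gives the upper bound.

\medskip\noindent Step 2: The $\ell_2$ bounds.
\\
Apply Proposition \ref{pr_low} with $u=\max\{\tau,(\eta L)^{1/3}\}$. Since $u/\sqrt L\ge\sqrt{\eta/u}$, both alternatives give $\|\hD\|_2\ge c\sqrt{\eta/u}$, which is the stated lower bound. For the upper bound, if $\sqrt{\eta/\tau}\le\eta^{1/3}L$, use Proposition \ref{pr_one} with $u=\tau$ and $\mu=A_0\mu_\tau$. Its right-hand side is then $C\eta/\tau<1$. Otherwise $\tau\le\eta^{1/3}$, and we use Proposition \ref{pr_two} with $u=\eta^{1/3}$.

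\medskip\noindent Step 3: The trade-off.
\\
Use Proposition \ref{pr_low} with $u=\eta^{1-2\alpha}$, and Proposition \ref{pr_two} with $u=\max(\eta^{1-2\alpha},\sqrt{\eta L})$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_low}]
Let $\varepsilon\le1/4$ be a small constant, and put
$$b=\varepsilon u^{3/2}/h,\qquad\bar\mu=\varepsilon\mu_u,\qquad\widehat r=\xi-X\hD .$$
The condition $\mu_u\sqrt s\le1$ gives $nu\ge sL$. So for $s_0\ge1/\varepsilon$, Lemma \ref{lm_dense} applies to $(u,b)$, with $q=\varepsilon u$. Steps 1 and 2 show that $\|\hD\|_1\le b$ implies (i). Step 3 shows that $\|\hD\|_1>b$ implies (ii).

\medskip\noindent Step 1: Small penalties overfit.
\\
Suppose that $\mu\le\bar\mu$ and $\|\hD\|_1\le b$. We derive a contradiction, using constants that do not depend on $\varepsilon$. Let $\widetilde r_i=\widehat r_i\mathbf 1\{|\widehat r_i|\le u\}$. By (F2), $\widetilde r=Xw'$ with $\|w'\|_1\le C\|\widetilde r\|_2/\sqrt L$. Concavity of the logarithm and $F(\hD)\le F(\hD+w')$ give
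$$\frac{c\Lambda_u\|\widetilde r\|_2^2}{nu^2}\le\frac1{2n}\sum_i\log\Big(1+\frac{\widetilde r_i^{\,2}}{\tau^2}\Big)\le\frac{C\mu\|\widetilde r\|_2}{\sqrt L}.$$
Therefore
\begin{equation}
\label{eq_gap}
\|\widetilde r\|_2\le C\varepsilon\sqrt{nu^3}.
\end{equation}

On the other hand, $\cL_\tau(\hD)-\cL_\tau(0)\le\mu b$. So \eqref{eq_curv} and $u\Lambda_u\le2$ give $\|\hD\|_2\le C_1$. Round $\hD$ and split the result as $a+w$, as in Lemma \ref{lm_dense}. Put $z=\xi-Xa$ and $I=\{i:u/3\le|z_i|\le2u/3\}$. For a fixed $a$ with $\|a\|_2\le C_1$, the count $|I|$ is binomial with success probability at least $2c_1u$, for a constant $c_1>0$. Thus $\mathbb P(|I|<c_1nu)\le e^{-c_1nu/4}$. There are at most $e^{9\varepsilon nu}$ possible vectors $a$. For $\varepsilon$ small and $s_0$ large, w.h.p.\ all of them have $|I|\ge c_1nu$.

For $i\in I$ we have $\omega_u(z_i)\ge c/u^2$, so \eqref{eq_dense} gives $\sum_{i\in I}(x_i^\top w)^2\le C\varepsilon nu^3$. Hence all but $C\varepsilon nu$ indices in $I$ have $|x_i^\top w|\le u/10$. Rounding changes a residual by at most $p^{-4}\le u/10$. For small $\varepsilon$, at least $c_1nu/2$ indices therefore satisfy $u/10\le|\widehat r_i|\le u$. So $\|\widetilde r\|_2\ge c\sqrt{nu^3}$, which contradicts \eqref{eq_gap} for small $\varepsilon$. We now fix $\varepsilon$.

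\medskip\noindent Step 2: Large penalties shrink.
\\
Suppose that $\mu>\bar\mu$ and $\|\hD\|_1\le b$. If $\mu>p^2$, the penalty dominates every partial derivative of $\cL_\tau$. Then $\hb_\lambda=0$ and $\|\hD_S\|_1=\sqrt s\ge s\mu_u$. So let $\mu\le p^2$, and define
$$\Phi(z)=\min_{\operatorname{supp}(w)\subset S^c}\big\{P_n\rho_\tau(z-x^\top w)+\mu\|w\|_1\big\},\qquad z\in\R^n .$$
Condition on a value of $X_{S^c}$ for which (F2) holds. Then $\Phi$ is $C\mu/\sqrt L$-Lipschitz, since any change in $z$ can be absorbed into $w$. Comparison with an interpolating $w$ shows that every minimizer $w(z)$ has $\|w(z)\|_1\le C\|z\|_2$. For $\kappa\ge1$ we have $\rho_\tau(r)\le\rho_\tau(\kappa r)\le\rho_\tau(r)+\log\kappa$. Rescaling the minimizers thus gives
\begin{equation}
\label{eq_scale}
\Phi(z)\le\Phi(\kappa z)\le\Phi(z)+\log\kappa+(\kappa-1)\mu\|w(z)\|_1 .
\end{equation}

Let $a^\circ=-\bar\mu\operatorname{sign}(\beta^*)$, $t=\|a^\circ\|_2=\bar\mu\sqrt s\le1$ and $\kappa=\sqrt{1+t^2}$. For $a$ supported in $S$, put
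$$Z_a=\frac{\kappa(\xi-Xa)}{\sqrt{1+\|a\|_2^2}},\qquad\text{so that }Z_{a^\circ}=\xi-Xa^\circ .$$
We use a symmetry argument of Schechtman \cite{schechtman}. The entries of $Z_a$ and $Z_{a'}$ have equal variance, so the Gaussian vectors $Z_a+Z_{a'}$ and $Z_a-Z_{a'}$ are independent. The second has i.i.d.\ entries with standard deviation at most $\kappa\|a-a'\|_2$, because projecting $(1,a)$ onto the unit ball is a contraction. Given the sum, $\Phi(Z_a)-\Phi(Z_{a'})$ is an odd Lipschitz function of the difference, so it has mean zero. By Gaussian concentration,
$$\mathbb P\Big(|\Phi(Z_a)-\Phi(Z_{a'})|>C\mu\|a-a'\|_2\sqrt{H/L}\Big)\le2e^{-H}.$$
Apply Lemma \ref{lm_chain} to $\Phi(Z_a)$, and apply the last display to the pair $(a^\circ,0)$ with $H=20L$. With probability at least $1-3p^{-20}$, all $a\in\cN$ supported in $S$ satisfy
\begin{equation}
\label{eq_rot}
\Phi(Z_{a^\circ})\le\Phi(Z_a)+C\mu(\|a\|_1+t).
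\end{equation}
Take a union bound over $\mu\in p^{-5}\mathbb Z\cap(0,p^2]$. W.h.p.\ the matrix $[\xi,X_S]$ has norm at most $p^{3/2}$. Moving $\mu$ down to this grid and rounding $a$ then change each value of $\Phi$ by at most $C(1+\mu)p^{-7/2}\le\mu t$. So, with a larger $C$, \eqref{eq_rot} holds for all $\mu\in[\bar\mu,p^2]$ and all $a$ supported in $S$ with $\|a\|_1\le p$.

Now take $a=\hD_S$. The vector $\hD_{S^c}$ attains $\Phi(\xi-Xa)$, and $\bar\mu\le1/\sqrt s$. Global optimality therefore gives
$$\Phi(\xi-Xa)+\mu(\|\beta^*\|_1-\|a\|_1)\le\Phi(Z_{a^\circ})+\mu(\|\beta^*\|_1-s\bar\mu).$$
By \eqref{eq_scale}, $\Phi(Z_a)\le\Phi(\kappa(\xi-Xa))\le\Phi(\xi-Xa)+\frac12t^2(1+\mu b)$. Together with \eqref{eq_rot}, this yields
$$\mu s\bar\mu\le C\mu(\|a\|_1+t)+\tfrac12s\bar\mu^2(1+\mu b).$$
Here $\bar\mu\le\mu$ and $\bar\mu b=\varepsilon^2u\Lambda_u\le1/8$. Hence $s\bar\mu(7/16-C/\sqrt s)\le C\|a\|_1$, which is (i) for $s_0$ large.

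\medskip\noindent Step 3: From the $\ell_1$ norm to the $\ell_2$ norm.
\\
Let $\widehat S$ be the support of $\hb_\lambda$, and let $k=|\widehat S|$. We claim that at least $k$ residuals satisfy $|\widehat r_i|\le\tau$. By the first-order conditions, the signed columns of $X_{\widehat S}$ lie in one affine hyperplane. Almost surely, no $n+1$ distinct columns do so, whatever their signs, and any $n$ columns are linearly independent. Thus $X_{\widehat S}$ is injective, as for the Lasso \citep{rtibshirani}. If the claim failed, some $d\ne0$ supported in $\widehat S$ would have $x_i^\top d=0$ whenever $|\widehat r_i|\le\tau$. Since $Xd\neq0$ and $\rho_\tau''(r)<0$ for $|r|>\tau$, the second derivative of $F$ along $d$ would be negative. This contradicts minimality.

Now suppose that $\|\hD\|_1>b$. If $k\le8nu$, then $\|\hD\|_0\le9nu$, and so $\|\hD\|_2\ge b/\sqrt{9nu}=cu/\sqrt L$. Let $k>8nu$. W.h.p.\ at most $4nu$ indices have $|\xi_i|\le2u$. By the claim, at least $k/2$ indices then have $|x_i^\top\hD|\ge u$. The standard bound on the norm of a Gaussian matrix and a union bound show that, w.h.p., every submatrix of $X$ with at most $2j$ rows and $2j$ columns has norm at most $C\sqrt{jL}$, for all $j\ge1$. As $\|\hD\|_0\le2k$, we obtain $u\sqrt{k/2}\le C\sqrt{kL}\|\hD\|_2$. This gives (ii).
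\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_one}]
Step 1: A lower bound on the loss over all of $\R^p$.
\\
For integers $j\ge0$, let $b_j=2^{-j}/h$ and $u_j=\max(u,2^{-2j/3})$. Keep the $O(L)$ values of $j$ with $b_j\ge h\sqrt u$. Since $u\ge h^2$, each pair $(u_j,b_j)$ satisfies the conditions of Lemma \ref{lm_dense}. If $u_j>u$, then $u_j\log(u_j/\tau)\le\mu_{u_j}b_j\le\mu_ub_j$. For $\|\Delta\|_1\le1/h$, apply \eqref{eq_curv} with the smallest $b_j\ge\|\Delta\|_1$. W.h.p.\ this gives
\begin{equation}
\label{eq_global}
\cL_\tau(\Delta)-\cL_\tau(0)\ge c\min(\|\Delta\|_2^2,1)-C\mu_u(\|\Delta\|_1+h)-Cu\log(u/\tau).
\end{equation}
Since $\xi_i$ has a finite moment of some positive order, Chernoff's bound gives $P_n\rho_1(\xi)\le C$ w.h.p. The left side of \eqref{eq_global} is then always at least $\log\tau-C\ge-C\Lambda_1$. For $\|\Delta\|_1>1/h$ we have $\mu_u\|\Delta\|_1\ge\Lambda_1$. So \eqref{eq_global} holds for all $\Delta\in\R^p$.

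\medskip\noindent Step 2: The basic inequality.
\\
Let $t=\min(\|\hD\|_2,1)$. By (B3),
$$\|\beta^*\|_1-\|\beta^*+\hD\|_1\le2\sum_{j\in S}\min(|\hD_j|,|\beta_j^*|)-\|\hD\|_1\le2\sqrt s\,t-\|\hD\|_1 .$$
Combine this with $F(\hD)\le F(0)$ and \eqref{eq_global}. For large $A_0$, using $\mu_uh\le\mu^2$, we get
$$ct^2+\tfrac12\mu\|\hD\|_1\le2\mu\sqrt s\,t+C\mu^2+Cu\log(u/\tau).$$
It remains to use $2\mu\sqrt s\,t\le ct^2/2+C\mu^2s$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_two}]
In this proof the constants $c$ and $C$ do not depend on $A$, except in the last line.

\medskip\noindent Step 1: A sparse part and a flat part.
\\
We have $\mu^2s\le A^2Lu$ and $L^3u\le c_0^{1/3}$. For $A\ge2A_0$, Proposition \ref{pr_one} thus gives $\|\hD\|_2^2+\mu\|\hD\|_1\le CA^2Lu$. In particular $\|\hD\|_1\le b:=CAu^{3/2}/h$, which is the first claim. Put $\gamma=u\sqrt L$ and $v=2uL$. By taking $c_0$ small, we ensure that
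\begin{equation}
\label{eq_small}
h^2b^2\le Lu^3,\qquad\mu b\le\sqrt u,\qquad\|\hD\|_2^2\le\sqrt u,\qquad\mu\le1,
\end{equation}
and that $L\sqrt v$ is smaller than any prescribed constant.

Let $\Delta$ be the rounding of $\hD$, and let $d_1\ge d_2\ge\cdots$ be the magnitudes of its entries outside $S$. Let $k$ be the largest index with $d_k>\gamma/\sqrt k$, or $k=0$ if there is none. Let $T$ consist of $S$ and the positions of $d_1,\dots,d_k$, and put $a=\Delta_T$. Since $\sum_{j>k}d_j^2\le\gamma^2(1+L)\le v^2$,
\begin{equation}
\label{eq_split}
\|a_{S^c}\|_1\ge\gamma\sqrt k,\qquad\Delta_{T^c}\in K_{T^c}(b,v),\qquad h^2|T|\le\eta+h^2b^2/\gamma^2\le v .
\end{equation}

\medskip\noindent Step 2: The gain from overfitting concentrates.
\\
For $w\in K_{S^c}(b,v)$ and $J\subset S^c$, define
$$f_w(z,x)=\big[\rho_\tau(z-x^\top w)-\rho_v(z)\big]+\mu\|w\|_1,\qquad\Psi_J(z)=\min_{w\in K_J(b,v)}P_nf_w(z,x),$$
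where the bracket is clipped to $[-5L,5L]$. Before clipping, its absolute value is at most $\log(v/\tau)+\log(1+|x^\top w|/v)$. So clipping has no effect when $\|x\|_\infty\le p$.

We have $|f_w|\le6L$. Use Lemma \ref{lm_point}(b) at scale $v$, and integrate (F1), given $\xi$, with $D=\operatorname{diag}(\omega_v(\xi_i)^{1/2})$. As $\E\omega_v(\xi_i)\le C/v$ and $\|D\|_{\rm op}\le1/v$,
$$\E\sup_wP_nf_w(\xi,x)^2\le CL^2\Big(v+\frac{h^2b^2}{v^2}+\frac1n\Big)+2\mu^2b^2\le CL^2v .$$
Let $M=\E\Psi_{S^c}(\xi)$. Apply (F3) to the functions $-f_w$, with $w$ in a countable dense set. This gives
\begin{equation}
\label{eq_tal}
\mathbb P\big(|\Psi_{S^c}(\xi)-M|>\delta(H)\big)\le Ce^{-H},\qquad\delta(H)=CL\big(\sqrt{vH/n}+H/n\big).
\end{equation}

\medskip\noindent Step 3: No sparse centre has a much larger gain.
\\
For the moment, fix any $T\supset S$ and any $a\in\cN$ supported in $T$ with $t=\|a\|_2\le1/2$. The vector $\xi-Xa$ is independent of $X_{T^c}$. Its entries have the law $Q_t$ of $\xi_1+tg$, with an independent $g\sim N(0,1)$.

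We have $\chi^2(Q_t\|Q_0)\le Ct^4$. For Gaussian noise, this divergence equals $(1-t^4)^{-1/2}-1$. For a Student density $\varphi$, the first two derivatives of $\log\varphi$ are bounded, so $|\varphi''(z+d)|\le C\varphi(z)e^{C|d|}$. Taylor's formula then gives $|\E\varphi(z+tg)-\varphi(z)|\le Ct^2\varphi(z)$, as required.

Now change measure from $Q_t^{\otimes n}$ to $Q_0^{\otimes n}$. The Cauchy--Schwarz inequality and $\Psi_{T^c}\ge\Psi_{S^c}$ give
$$\mathbb P\big(\Psi_{T^c}(\xi-Xa)<M-\delta(H)\big)\le e^{C_2nt^4}\,\mathbb P\big(\Psi_{S^c}(\xi)<M-\delta(H)\big)^{1/2}.$$
For $H=2C_2nt^4+24|T|L$, the right side is at most $Cp^{-12|T|}$. Take a union bound over $(T,a)$, and use \eqref{eq_tal} once more with $H=L$. By \eqref{eq_small} and \eqref{eq_split}, w.h.p.\ the pair from Step 1 satisfies
\begin{equation}
\label{eq_gain}
\Psi_{T^c}(\xi-Xa)-\Psi_{S^c}(\xi)\ge-CLh\sqrt{v|T|}-CL\sqrt v\,t^2,\qquad t=\|a\|_2 .
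\end{equation}

\medskip\noindent Step 4: Comparison with the best overfit around the truth.
\\
Rounding changes $F$ by at most $2p^{-3}$, and $\hD$ is at least as good as every point of $K_{S^c}(b,v)$. Hence
$$\cL_v(a)+\Psi_{T^c}(\xi-Xa)+\mu\|\beta^*+a\|_1\le F(\Delta)\le\cL_v(0)+\Psi_{S^c}(\xi)+\mu\|\beta^*\|_1+2p^{-3}.$$
Insert Lemma \ref{lm_sparse} at scale $v$, and \eqref{eq_gain}. Since $L\sqrt v$ is small and $p^{-3}\le h^2|T|\le h\sqrt{v|T|}$,
$$ct^2+\mu(\|a_{S^c}\|_1-\|a_S\|_1)\le\frac{Ch}{\sqrt v}\|a\|_1+CLh\sqrt v\,(\sqrt s+\sqrt k).$$
For large $A$, we have $Ch/\sqrt v\le\mu/4$ and $CLh\sqrt v=C\sqrt2\,\mu\gamma/A\le\mu\gamma/4$. By \eqref{eq_split}, the term $\mu\|a_{S^c}\|_1$ on the left absorbs the terms in $\|a_{S^c}\|_1$ and $\sqrt k$ on the right. What remains is $ct^2\le2\mu\sqrt s\,(t+\gamma)$, so $t\le C(\mu\sqrt s+\gamma)$. Finally, $u\le\sqrt{\eta/u}$ gives $\|\hD\|_2\le t+v+p^{-5}\le CL\sqrt{\eta/u}$.
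\end{proof}

In the lemmas, $m(z)=\sqrt{u^2+z^2}$ and $\omega_u(z)=u^{-1/2}m(z)^{-3/2}$. The function $m$ is $1$-Lipschitz, $(\rho_u')^2\le m^{-2}\le\omega_u\le u^{-2}$, and $\int\omega_u=C/u$.

\begin{lemma}
\label{lm_point}
For $\tau\le u\le1$ and all real $z$ and $d$:
\begin{itemize}
\item[(a)] $\rho_\tau(z-d)\ge\rho_u(z)-\rho_u'(z)d-C\omega_u(z)\{\Lambda_ud^2+u^2\log(u/\tau)\}$;
\item[(b)] $\{\rho_\tau(z-d)-\rho_u(z)\}^2\le C\Lambda_u^2\,\omega_u(z)(d^2+u^2)$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_point}]
Write $m=m(z)$. If $|d|\le m/2$, then $|\rho_u'|\le2/m$ and $|\rho_u''|\le4/m^2$ between $z$ and $z-d$. Moreover,
$$0\le\rho_u(z-d)-\rho_\tau(z-d)=\int_\tau^u\frac{\theta^2}{\theta^2+(z-d)^2}\frac{\mathrm d\theta}{\theta}\le\frac{4u^2}{m^2}\log\frac u\tau .$$
Both claims follow from Taylor's formula. If $|d|>m/2$, then
$$-\log(m/\tau)\le\rho_\tau(z-d)-\rho_u(z)\le|d|/m,\qquad|\rho_u'(z)d|\le2d^2/m^2 .$$
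Both claims now follow from $\log(m/\tau)\le C\Lambda_u(m/u)^{1/4}$ and $1\le(m/u)^{1/2}\le4\omega_u(z)d^2$.
\end{proof}

\begin{lemma}
\label{lm_chain}
Let $(Y_a)$ be indexed by the $a\in\cN$ supported in a fixed set. Suppose that
$$\mathbb P\big(|Y_a-Y_{a'}|>B_1\|a-a'\|_2\sqrt H+B_2H\big)\le2e^{-H}$$
for all $a,a'$ and $H>0$. With probability at least $1-p^{-20}$, all $a$ satisfy
$$|Y_a-Y_0|\le C\big(B_1\sqrt L\|a\|_1+B_2L\|a\|_0\big).$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_chain}]
For each $j\ge0$, apply the hypothesis with $H=40\cdot2^jL$ to all pairs of $2^j$-sparse vectors. There are at most $p^{18\cdot2^j}$ such pairs, so the total failure probability is at most $p^{-20}$. For $a\neq0$, let $a^j$ keep the $2^j$ entries of largest magnitude, and let $a^{-1}=0$. Sum the increments from $a^{j-1}$ to $a^j$ over $0\le j\le\lceil\log_2\|a\|_0\rceil$. The terms in $B_2$ sum to at most $CB_2L\|a\|_0$. For the terms in $B_1$, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the ordered magnitudes. Then
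$$\sum_{j\ge0}2^{j/2}\|a^j-a^{j-1}\|_2\le a_{(1)}+\sum_{j\ge1}2^ja_{(2^{j-1})}\le5\|a\|_1 .$$
\end{proof}

\begin{lemma}
\label{lm_sparse}
Fix $u\in(0,1]$. With probability at least $1-p^{-20}$, all $a\in\cN$ satisfy
$$\cL_u(a)-\cL_u(0)\ge c\log(1+\|a\|_2^2)-C\big(h\|a\|_1/\sqrt u+h^2\|a\|_0\big).$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_sparse}]
Step 1: The mean.
\\
By (B2), $\xi_1$ has the law of $Wg$, with $g\sim N(0,1)$ independent of $W>0$. With $t=\|a\|_2$, the variable $\xi_1-x_1^\top a$ has the law of $\sqrt{W^2+t^2}\,g$. Hence
$$\E\{\cL_u(a)-\cL_u(0)\}=\frac12\E\log\Big(1+\frac{t^2g^2}{u^2+W^2g^2}\Big)\ge\frac12\E\min\Big(1,\frac{g^2}{1+W^2g^2}\Big)\log(1+t^2).$$

\noindent Step 2: The increments.
\\
Let $G=\rho_u(\xi_1-x_1^\top a)-\rho_u(\xi_1-x_1^\top a')$. Then $e^{|G|}\le1+\zeta$, where
$$\zeta=\frac{|x_1^\top(a-a')|}{\min\{m(\xi_1-x_1^\top a),\,m(\xi_1-x_1^\top a')\}} .$$
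The noise has a bounded density and $\int m^{-2}=\pi/u$. Therefore
$$V:=\E(e^{|G|}-1-|G|)\le\E\zeta^2/2\le C\|a-a'\|_2^2/u .$$
For $|\theta|\le1$, we have $\log\E e^{\theta(G-\E G)}\le\E(e^{\theta G}-1-\theta G)\le\theta^2V$. By Chernoff's bound, an average of $n$ copies of $G$ is within $2\sqrt{VH/n}+H/n$ of its mean, with probability at least $1-2e^{-H}$. Apply Lemma \ref{lm_chain} to $Y_a=\cL_u(a)-\E\cL_u(a)$, with $B_1=C/\sqrt{nu}$ and $B_2=1/n$.
\end{proof}

\begin{lemma}
\label{lm_dense}
Fix $u\in[\tau,1]$ and $b\in[h\sqrt u,\,u^{3/2}/h]$, and let $q=hb/\sqrt u$. Split any $\Delta$ as $a+w$, where $a$ keeps the entries of magnitude above $h\sqrt u$, and put $z=\xi-Xa$. The following hold with probability at least $1-Cp^{-3}$. Every $\Delta\in\cN$ with $\|\Delta\|_1\le b$ satisfies
\begin{equation}
\label{eq_dense}
P_n\omega_u(z)\le C/u,\qquad|P_n\rho_u'(z)x^\top w|\le Cq,\qquad P_n\omega_u(z)(x^\top w)^2\le Cq .
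\end{equation}
Every $\Delta\in\R^p$ with $\|\Delta\|_1\le b$ satisfies
\begin{equation}
\label{eq_curv}
\cL_\tau(\Delta)-\cL_\tau(0)\ge c\log(1+\|\Delta\|_2^2)-C\mu_ub-Cu\log(u/\tau).
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_dense}]
Step 1: Proof of \eqref{eq_dense}.
\\
We have $h^2\le q\le u$, $\|a\|_0\le q/h^2$ and $\|w\|_2^2\le qu$. So there are at most $e^{9nq}$ possible vectors $a$. Fix one, with support $T$, and let $H=12nq$.

The $z_i$ have a density bounded by $C$. So $\E\omega_u(z_i)\le C/u$, while $0\le\omega_u\le u^{-2}$. Since $H\le12nu$, Bernstein's inequality gives the first bound with probability at least $1-e^{-H}$.

Now condition on such a $z$, which is independent of $X_{T^c}$. Apply (F1) on $K_{T^c}(b,\sqrt{qu})$, noting that $b\sqrt L+\sqrt{quH}\le Cq\sqrt{nu}$. First take for $D$ the row vector $(\rho_u'(z_i))_i$, whose norm is at most $C\sqrt{n/u}$. This gives the second bound. Then take $D=\operatorname{diag}(\omega_u(z_i)^{1/2})$, for which $\|D\|_F\le C\sqrt{n/u}$ and $\|D\|_{\rm op}\le1/u$. This gives $\|DXw\|_2\le C\sqrt{nq}$, which is the third bound. After a union bound over $a$, the failure probability is at most $3e^{-3nq}\le3p^{-3}$.

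\medskip\noindent Step 2: Proof of \eqref{eq_curv}.
\\
For $\Delta\in\cN$, Lemma \ref{lm_point}(a) and \eqref{eq_dense} give
$$\cL_\tau(\Delta)\ge\cL_u(a)-C\Lambda_uq-Cu\log(u/\tau).$$
Lemma \ref{lm_sparse} gives $\cL_u(a)\ge\cL_u(0)+c\log(1+\|a\|_2^2)-Cq$. Now use $\cL_u(0)\ge\cL_\tau(0)$, $\|\Delta\|_2^2\le\|a\|_2^2+q$ and $\Lambda_uq=\mu_ub$. A general $\Delta$ is handled by rounding, since $p^{-3}\le q$.
\end{proof}

\end{document}
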